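# A Sharp Horizon Threshold for Multi-Agent Off-Policy Evaluation in Two-sided Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Experiments in two-sided markets follow $N$ interacting spatial units for $T$ periods. Shi et al. (2022) showed that a mean-field doubly robust estimator of a policy's long-run value matches an oracle at the scale $(NT)^{-1/2}$ when $T\gg Nd^2\log^4(NT)$, where $d$ measures the complexity of the nuisance functions. We add a sequential balancing step to their estimator. For $d$-dimensional linear nuisance classes and uniformly mixing data, we prove that the oracle property is attainable if and only if $T\gg d\{D+\log(NT)\}$, where $D\le N$ measures the spatial correlation of the Bellman residuals. Under $\beta$-mixing, one more logarithmic factor suffices. We then remove the mean-field assumption on the Q-function for finite local state spaces with local, contracting dynamics. There we obtain an asymptotically normal estimator that attains the information bound whenever $\log N=o(T)$. This condition is also sharp.

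## 1. Introduction

A ride-sharing platform that considers a new subsidy typically divides a city into $N$ regions, randomizes the subsidy for $T$ periods, and asks what a different allocation would earn in the long run. Drivers move between regions and today's supply affects tomorrow's, so there is interference in both space and time.

Shi et al. (2022) formulated this question as off-policy evaluation in multi-agent reinforcement learning (MARL), with one agent per region. They estimate a density ratio and a Q-function for each agent under a mean-field approximation, and combine them in a doubly robust (DR) estimator. Their main result (Theorem 3) says that this estimator is equivalent, at the scale $(NT)^{-1/2}$, to an oracle that knows both functions. It requires nuisance errors of order $o_p\{(NT)^{-1/4}\}$ and
$$T\gg Nd^2\log^4(NT),\tag{1}$$
where $d$ bounds the VC index of the nuisance classes.

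Two difficulties remain. The first is that (1) asks for many more periods than regions. Averaging over agents reduces the standard error, but does not reduce the bias caused by fitting each agent's nuisance functions. The second is that each agent's Q-function must depend only on its own neighborhood. This can fail even when one-step transitions are local, because influence spreads over time.

Subsequent work on interference has taken other directions. Dai et al. (2024) learn the mean-field function with permutation-invariant networks and derive convergence rates. Jia, Kallus and Yu (2023) obtain mean squared error $1/(NT)$, up to logarithms, under a clustered switchback design. They do not need to observe the states, but the states of different units may not interact. Li and Wager (2022) study a networked Markov model through its mean-field properties. Hallak et al. (2015) study off-policy evaluation in factored models, and Qu et al. (2020) use contraction conditions for policy optimization on networks.

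For a single agent, DR estimators were analyzed by Kallus and Uehara (2022) and Liao et al. (2022), and higher-order corrections by Shi et al. (2021). With many agents, the bias is an incidental parameter problem (Neyman and Scott, 1948). In likelihood models with unit effects of bounded dimension, Bonhomme, Jochmans and Weidner (2024) allow $N=o(T^q)$ for any fixed $q$. Dhaene and Jochmans (2015) and Beyhum et al. (2026) give other bias reductions for panel models. In our problem the nuisance dimension may grow and the units interact.

We make three contributions. First, we propose a balanced DR estimator that accepts arbitrary initial estimators, and we bound its distance from the oracle (Theorem 1). With sample splitting, a special case recovers the oracle property under the conditions of Shi et al. (2022).

Second, we find the exact threshold for linear classes under uniform mixing (Theorem 2). It is
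$$T\gg d\{D+\log(NT)\}.\tag{2}$$
Taking $D=N$ places no restriction on the residual correlations, and (2) is then already weaker than (1). When $d$ and $D$ are bounded, (2) reads $\log N=o(T)$. We show that each of the two terms is necessary for every estimator.

Third, we dispense with the mean-field Q-function in finite-state systems with local, contracting dynamics. We attain the information bound under the sharp condition $\log N=o(T)$ (Theorem 3).

Our constructions build on earlier ideas. Correcting bias with adapted weights is due to Deshpande et al. (2018), for linear regression. Their regressors are known before the noise is drawn, whereas ours contain the next state. To handle this we use two separate estimates of one matrix, as in gradient temporal difference learning (Sutton, Szepesvári and Maei, 2008). Balancing weights for dynamic policies appear in Viviano and Bradic (2021), Wang, Qi and Wong (2023) and Li and Jiang (2026). Our second estimator symmetrizes a local version of the replay methods of Fonteneau et al. (2010) and Mandel et al. (2016). The lower bounds use moment matching (Lepski, Nemirovski and Spokoiny, 1999) and random sign mixtures (Robins et al., 2009).

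Section 2 describes the setting, Section 3 presents the estimators, and Section 4 discusses what remains open. The formal results and their proofs are in the appendices.

## 2. A mean-field framework for MARL

At time $t$, agent $i$ has a state $S_{i,t}$ in a standard Borel space, a binary action $A_{i,t}$ and a reward $R_{i,t}$. Bold letters collect the $N$ agents. We observe $(\mathbf S_t,\mathbf A_t,\mathbf R_t)_{0\le t<T}$ and $\mathbf S_T$. Let $\mathcal F_t$ be generated by the history up to and including $(\mathbf S_t,\mathbf A_t)$, but not $\mathbf R_t$.

Let $V_i$ be the long-run average reward of agent $i$ when all agents follow a deterministic stationary policy $\pi$. Our target is $V=N^{-1}\sum_iV_i$. It has a causal interpretation under the identification assumptions in Section 2 of Shi et al. (2022).

Throughout, $T\to\infty$, and $N$, $d$, $D$ and the system may vary with $T$. The constants $M\ge1$ and $\rho\in(0,1)$ are fixed. We write $a\gg b$ for $a/b\to\infty$, $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ for the operator norm of a matrix.

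Given mean-field functions $m_i^a$ and $m_i^s$, such as averages over neighbors, define
$$Z_{i,t}=(A_{i,t},m_i^a(\mathbf A_t),S_{i,t},m_i^s(\mathbf S_t)).$$
Let $X_{i,t}=X_i(\mathbf S_t)$ be the same vector with $\mathbf A_t$ replaced by $\pi(\mathbf S_t)$, and let $I_{i,t}=\mathbb I(Z_{i,t}=X_{i,t})$. When the agent is understood, put $\nabla_tf=f(X_{i,t})-f(X_{i,t+1})$.

**(A1)** There are functions $q_i,\mu_i$ with $|R_{i,t}|,|V_i|,|q_i|,|\mu_i|\le M$ such that
$$\varepsilon_{i,t}=I_{i,t}(R_{i,t}-\nabla_tq_i-V_i),\qquad W_{i,t}=I_{i,t}\mu_i(X_{i,t})$$
satisfy $\mathbb E(\varepsilon_{i,t}\mid\mathcal F_t)=0$, $\mathbb EW_{i,t}=1$, and $\mathbb E(W_{i,t}\nabla_tf)=0$ for all bounded $f$.

Here $q_i$ is the mean-field Q-function, and $\mu_i$ is the density ratio divided by the local propensity score. The three identities are the ones used by Shi et al. (2022) in proving their Theorem 3. Their oracle estimator is
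$$\widehat V^*=V+\frac1{NT}\sum_{i=1}^N\sum_{t=0}^{T-1}W_{i,t}\varepsilon_{i,t}.$$
We say that $\widehat V$ has the *oracle property* if $\sqrt{NT}(\widehat V-\widehat V^*)\to0$ in probability. It then shares the oracle's limit law; see Appendix B for normality.

Next, let $\Delta_{i,s}(m)$ be the total variation distance between the conditional law of $(X_{i,t},I_{i,t})_{t\ge s+m}$ given $\mathcal F_s$ and its unconditional law.

**(A2)** The observed process is strictly stationary, and one of the following holds for all $i,s$ and $m\ge1$.

- (a) $\mathbb E\Delta_{i,s}(m)\le M\rho^m$. In this case put $\ell=\log(NT)$.
- (b) $\Delta_{i,s}(m)\le M\rho^m$ almost surely. In this case put $\ell=1$.

Case (a) follows from the exponential $\beta$-mixing of the joint chain assumed by Shi et al. (2022). Case (b) is uniform mixing. Both concern one agent at a time.

**(A3)** The oracle variance $\sigma_N^2=N^{-1}\mathbb E(\sum_iW_{i,0}\varepsilon_{i,0})^2$ is at most $M$. For some $D\in[1,N]$, the conditional covariance matrix of $(\varepsilon_{i,t})_{i\le N}$ given $\mathcal F_t$ has norm at most $16M^2D$.

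The second requirement always holds with $D=N$, since $|\varepsilon_{i,t}|\le4M$. It holds with bounded $D$ if each residual is conditionally correlated with a bounded number of others.

Finally, choose features $\phi_i(x)$ of dimension at most $d$, with first coordinate equal to 1. Let $e_1$ be the first unit vector and set
$$z_{i,t}=I_{i,t}\phi_i(X_{i,t}),\qquad\psi_{i,t}=e_1+\nabla_t\phi_i,\qquad G_i=\mathbb E\psi_{i,t}z_{i,t}^\top .$$
By (A1), $\mathbb EW_{i,t}\psi_{i,t}=e_1$.

**(A4)** $|\phi_i|^2\le Md$, $\|\mathbb E\phi_i(X_{i,0})\phi_i(X_{i,0})^\top\|\le M$ and $\|G_i^{-1}\|\le M$.

For $\phi_i\equiv1$ this is automatic, because $1=\mathbb EW_{i,t}\le M\,\mathbb EI_{i,t}$. Appendix B treats richer features.

## 3. Off-policy evaluation with many agents

### 3.1 A balanced doubly robust estimator

Choose integers $h$ and $K$ with
$$K\gg\log(NT),\qquad Kd\ell\ll h\ll T.\tag{3}$$
From the first $h$ periods, compute any $\mathcal F_h$-measurable estimators $\tilde V_i,\tilde q_i,\tilde\mu_i$ bounded by $M$. Our estimator is
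$$\widehat V=\frac1N\sum_{i=1}^N\Big\{\tilde V_i+\sum_{t=2h}^{T-1}w_{i,t}(R_{i,t}-\nabla_t\tilde q_i-\tilde V_i)\Big\}.\tag{4}$$
On $J_0=[2h,T-h)$, which has $n_0=T-3h$ periods, we use the usual DR weights $w_{i,t}=I_{i,t}\tilde\mu_i(X_{i,t})/n_0$. They leave the imbalance
$$u_{i,1}=e_1-\sum_{t\in J_0}w_{i,t}\psi_{i,t}.$$

The weights on the last $h$ periods are chosen to cancel this imbalance. Each weight must be $\mathcal F_t$-measurable, so that $\sum_tw_{i,t}\varepsilon_{i,t}$ remains a martingale. Since $\psi_{i,t}$ is not yet known at time $t$, we cancel the imbalance gradually.

### 3.2 Computation of the weights

We suppress the index $i$. Let $\lambda=1/(9M^2)$ and $n_k=\lfloor h(k^{-2}+K^{-1})/12\rfloor$, so that $4\sum_{k=1}^Kn_k\le h$.

**Algorithm 1.** The input is a starting time $s_1$ and an $\mathcal F_{s_1}$-measurable vector $u_1$. For $k=1,\dots,K$:

1. Set $s_{k+1}=s_k+4n_k$ and divide $[s_k,s_{k+1})$ into four equal blocks. Call the second block $J_k'$ and the fourth $J_k$.
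2. Let $\widehat G_k'$ be the average of $\psi_tz_t^\top$ over $J_k'$, and set $a_k=\lambda\widehat G_k'^{\top}u_k$.
3. Set $w_t=z_t^\top a_k/n_k$ for $t\in J_k$.
4. Set $u_{k+1}=u_k-\sum_{t\in J_k}w_t\psi_t$.

All other weights in $[s_1,s_1+h)$ are zero.

To complete (4), run the algorithm with $s_1=T-h$ and $u_1=u_{i,1}$. It takes $O(hd)$ operations per agent.

The same algorithm supplies *default initial estimators*. Run it with $s_1=0$ and $u_1=e_1$, let $\tilde\mu_i$ be $\phi_i^\top\sum_ka_k$ truncated to $[-M,M]$, and take $\tilde q_i=0$ and $\tilde V_i=0$. This choice does not use the behavior policy.

### 3.3 Evaluation without a mean-field Q-function

In this subsection we replace (A1)–(A4) by conditions on the transitions.

**(B1)** The state spaces are finite, the range $\mathcal X_i$ of $X_i(\cdot)$ has at most $M$ elements, and $|R_{i,t}|\le M$. Given $\mathcal F_t$, the outcomes $Y_{i,t}=(R_{i,t},S_{i,t+1})$ are independent across $i$, with unknown laws $P_i(\cdot\mid Z_{i,t})$.

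**(B2)** For each $z\in\mathcal X_i$ there is $p_i(z)\ge1/M$ such that $|\Pr(Z_{i,t+m}=z\mid\mathcal F_t)-p_i(z)|\le M\rho^m$ for all $t,m\ge0$.

**(B3)** Let two joint states differ in one coordinate. Under $\pi$, their expected total immediate rewards differ by at most $M$. The states reached from them after $t$ steps can be coupled to have expected Hamming distance at most $M\rho^t$.

These conditions allow every agent's Q-function to depend on the whole network (Appendix B).

Put $\tau_0=\log(NT)/T$ and $L=\lfloor\tau_0^{1/2}T\rfloor$. Let $\hat p_i(z)$ be the frequency of $Z_{i,t}=z$ in $[0,L)$, and set
$$n_{i,z}=\lfloor\{\hat p_i(z)-\tau_0^{1/5}\}T\rfloor.$$
For each $i$ and $z\in\mathcal X_i$, list the first $n_{i,z}$ outcomes $Y_{i,t}$ with $t\ge L$ and $Z_{i,t}=z$.

From every list, select an ordered sample of $2L$ entries without replacement, numbered $0,\dots,2L-1$. Simulate the whole system under $\pi$ from a fixed joint state. At step $l$, agent $i$ receives entry $l$ of the sample that corresponds to its current value of $X_i$. Let $H$ be the average simulated reward over all agents and the steps $L\le l<2L$.

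The estimator $\widehat V^{\rm U}$ is the average of $H$ over all selections. We set it to zero if some list cannot be filled or has fewer than $2L$ entries.

## 4. Discussion

With weakly correlated residuals, the required length of an experiment grows only logarithmically with the number of regions. With unrestricted correlation, Theorem 2 shows that linear growth cannot be avoided.

Several questions remain open. Under (A2)(a), our sufficient condition exceeds the necessary one by a factor $\log(NT)$. For nuisance functions that are only approximately linear, we give sufficient conditions without claiming that they are optimal. Theorem 3 is limited to finite local state spaces and conditionally independent transitions. Our results are asymptotic, and we have not studied variance estimation or numerical performance.

## Appendix A. Theoretical results

We first state two lemmas and then the guarantees for the estimators. The positive constants $c,C$ may change between occurrences. In the upper bounds they depend only on $(M,\rho)$, and $T$ is taken sufficiently large.

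### A.1 Two key lemmas

Fix an agent and write $O_t=(X_t,I_t,X_{t+1})$. Let $\mathbb Pg$ be the integral of $g$ under the stationary law of $O_t$, and let $\mathbb P_Jg=|J|^{-1}\sum_{t\in J}g(O_t)$.

**Lemma 1.** Assume (A2). There are decreasing events $\Omega_s\in\mathcal F_s$, $s\le T$, common to all agents, with $\Pr(\Omega_T)\ge1-C/(NT)$ and the following property. Let $g$ be a bounded vector-valued function determined by $\mathcal F_s$. Let $m\ge C\ell$, and let $J$ be an interval of times not earlier than $s+m$. Then, on $\Omega_s$,
$$\mathbb E(|g(O_t)|^2\mid\mathcal F_s)\le\mathbb P|g|^2+Ce^{-cm}\|g\|_\infty^2\qquad(t\in J),\tag{5}$$
$$\mathbb E(|\mathbb P_Jg-\mathbb Pg|^2\mid\mathcal F_s)\le\frac{C\ell}{|J|}\mathbb P|g|^2+C\{e^{-cm}+(NT)^{-4}\}\|g\|_\infty^2.\tag{6}$$

For a $\sigma$-field $\mathcal G\subset\mathcal F_{s_1}$, write $\|Y\|_{[s]}=\{\mathbb E(|Y|^2\mathbb I_{\Omega_s}\mid\mathcal G)\}^{1/2}$. This is nonincreasing in $s$.

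**Lemma 2.** Assume (A2), (A4) and (3), and let $s_1+h\le T$. Put $U=\|u_1\|_{[s_1]}$ and $\gamma=1-\lambda/(2M^2)$. Algorithm 1 satisfies
$$\|u_{K+1}\|_{[T]}\le\gamma^KU,\qquad\sum_{t=s_1}^{s_1+h-1}\|w_t\|_{[t]}^2\le\frac{CU^2}h,\qquad\Big\|G\sum_ka_k-u_1\Big\|_{[T]}\le C\sqrt{\frac{d\ell}h}\,U.$$

Thus the imbalance becomes exponentially small, at a variance cost that does not grow with $K$.

### A.2 Guarantees for the estimators

Measure the errors of the initial estimators by
$$r_i^2=\mathbb P\{I_i(\tilde\mu_i-\mu_i)^2\}+\frac{d\ell}T,\qquad\delta_i^2=\min_\theta\mathbb P(\tilde q_i-q_i-\phi_i^\top\theta)^2.$$
Let $r^2$ and $\delta^2$ be their averages over agents. Only the part of the Q-function error outside the span of the features enters $\delta$.

**Theorem 1 (distance from the oracle).** Under (A1)–(A4) and (3),
$$\sqrt{NT}\,|\widehat V-\widehat V^*|=O_p(1)\Big\{\sqrt{h/T}+r\sqrt{DT/h}+\sqrt{NT}\,r\delta\Big\},$$
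uniformly over the systems that satisfy these conditions.

To compare with Shi et al. (2022), take $\phi_i\equiv1$, $D=N$ and $\ell=\log(NT)$. Suppose (1) holds and the estimators fitted on the first $h$ periods have their rate $o_p\{(NT)^{-1/4}\}$. Then $r$ and $\delta$ have this rate too, and $Nr^2=o_p(\log^{-2}T)$. All three terms vanish for $K=\lceil\log^2T\rceil$ and any $h$ with $T/\log^2T\le h\ll T$. No VC condition and no rate for $\tilde V_i$ are needed.

**Corollary 1.** Assume (A1)–(A4). Let $\kappa^2=N^{-1}\sum_i\min_a\mathbb E(W_{i,0}-z_{i,0}^\top a)^2$, and suppose that
$$\frac{d\ell\{D+\log(NT)\}}T+D\kappa^2\le\tau\to0.$$
Use the default initial estimators, $h=\lfloor\tau^{1/3}T\rfloor$ and $K=\lceil\tau^{-1/3}\log(NT)\rceil$. Then
$$\sqrt{NT}\,|\widehat V-\widehat V^*|=O_p(\tau^{1/6}+\tau^{1/3}\sqrt{NT}\,\delta).$$

For example, suppose $D$ is bounded, $\kappa\to0$, and $\delta=O(d^{-s/p})$, the usual approximation rate for smoothness $s$ in dimension $p$. Choosing $d\asymp(NT)^{p/(2s)}$ gives the oracle property for $N\le T^a$ whenever $a<2s/p-1$. Condition (1) excludes $N\ge T$ however smooth the functions are.

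For given $(N,d,D)$, let $\mathcal M(M,\rho)$ be the class of systems, with known features, that satisfy (A1), (A2)(b), (A3) and (A4), and in which $q_i$ and $\mu_i$ lie in the span of $\phi_i$.

**Theorem 2 (sharp threshold).** Let $d\ge2$ and $1\le D\le N$. The following are equivalent.

1. $T\gg d\{D+\log(NT)\}$.
2. For every $(M,\rho)$, some estimator has the oracle property uniformly over $\mathcal M(M,\rho)$.

Moreover, suppose $T\le C_0d\log(NT)$ for a constant $C_0$. For every $\xi\in(0,1/2)$ there is $(M,\rho)$ such that
$$\liminf_{T\to\infty}\ \inf_{\check V}\ \sup_{\mathcal M(M,\rho)}\Pr\{|\check V-V|\ge(NT)^{-\xi}\}\ge\frac12,\tag{7}$$
where the infimum is over all estimators. This holds even for independent agents whose actions are fair coin flips.

We turn to the setting of Section 3.3. Under (B3), the joint state has a unique invariant law $p_\pi$ under $\pi$. Define
$$Q(\mathbf s)=\sum_{t\ge0}\mathbb E^\pi\Big(\sum_jR_{j,t}-NV\Bigm|\mathbf S_0=\mathbf s\Big),\qquad F=\sum_jR_{j,0}+Q(\mathbf S_1).$$
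The effect of one outcome of agent $i$ on the whole system is
$$\Gamma_i(\mathbf s,y)=\mathbb E^\pi(F\mid\mathbf S_0=\mathbf s,Y_{i,0}=y)-\mathbb E^\pi(F\mid\mathbf S_0=\mathbf s).$$
Put
$$g_i(z,y)=\sum_{\mathbf s:X_i(\mathbf s)=z}p_\pi(\mathbf s)\Gamma_i(\mathbf s,y),\qquad\sigma_e^2=\frac1N\sum_i\sum_{z\in\mathcal X_i}\frac{\int g_i^2(z,y)P_i(dy\mid z)}{p_i(z)}.$$

**Theorem 3 (no mean-field Q-function).** Assume (B1)–(B3) and $\log N=o(T)$. Then $\sigma_e\le C$ and $\widehat V^{\rm U}-V=O_p\{(NT)^{-1/2}\}$. If $\sigma_e$ is bounded away from zero, then
$$\sqrt{NT}(\widehat V^{\rm U}-V)/\sigma_e\xrightarrow{d}N(0,1).$$
Conditionally on the initial state, the largest Cramér–Rao bound over submodels $(1+\epsilon f_i)P_i$, with bounded conditionally centered $f_i$, is $\{1+o(1)\}\sigma_e^2/(NT)$. If instead $\log N\ge cT$, then (7) holds over the systems satisfying (B1)–(B3), for suitable $(M,\rho)$.

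## Appendix B. More on the conditions

**Verifying (A4).** Let $\nu=\Pr(X_t\in\cdot,I_t=1)$, and let $\mathcal P$ be the transition kernel of $X_t$ given $I_t=1$, with invariant law $\nu_\pi$. Suppose that:

- $\nu$, $\nu_\pi$ and the law of $X_t$ are within constant factors of one another;
- $\mathcal P$ contracts centered functions in $L^2(\nu_\pi)$ by the factor $\rho$;
- $|\phi|^2\le Cd$, and the eigenvalues of $\mathbb E\phi\phi^\top$ lie in $[c,C]$;
- for $f$ in the span of $\phi$, the $L^2(\nu)$ distance from $\mathcal Pf$ to the span is at most $c_0\|f\|_{L^2(\nu)}$, for a sufficiently small constant $c_0$.

For $f=\phi^\top v$ and $\bar f=v_1+f-\mathcal Pf$, we have $G^\top v=\int\phi\bar f\,d\nu$. Hence $|G^\top v|$ is at least a constant times the norm of the projection of $\bar f$ on the span. That norm is at least $\|\bar f\|_{L^2(\nu)}-Cc_0|v|$. Also,
$$\|\bar f\|_{L^2(\nu_\pi)}^2\ge v_1^2+(1-\rho)^2\operatorname{Var}_{\nu_\pi}f\ge c|v|^2.$$
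So (A4) holds for some $M$. If $X_t$ takes $d$ values with probabilities of order $1/d$, the last two requirements hold, with $c_0=0$, for any basis that contains 1 and is orthonormal under the uniform law.

**Normality of the oracle.** Put $\chi_t=N^{-1/2}\sum_iW_{i,t}\varepsilon_{i,t}$. Suppose $\sigma_N^2\to\sigma^2>0$ and the variables $\chi_0^2$ are uniformly integrable. Suppose also that the strong mixing coefficient of the joint observed process tends to zero at some lag $o(T)$.

Truncation and Chebyshev's inequality give $T^{-1}\sum_t\chi_t^2\to\sigma^2$ in probability. Uniform integrability gives $\mathbb E\max_{t<T}\chi_t^2/T\to0$. For martingale differences these two properties imply $T^{-1/2}\sum_t\chi_t\to N(0,\sigma^2)$ (McLeish, 1974). This sum equals $\sqrt{NT}(\widehat V^*-V)$.

**A system without a mean-field Q-function.** Place binary states on a cycle, with $R_{i,t}=S_{i,t}$ and conditionally independent transitions
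$$\Pr(S_{i,t+1}=1\mid\mathcal F_t)=(2+2A_{i,t}+S_{i-1,t}+S_{i+1,t})/8.$$
Let the actions be fair coins and let $\pi$ always choose 1. Under common actions, the monotone coupling contracts both the expected Hamming distance and the largest disagreement probability by $1/4$. All local transition probabilities are at least $1/4$, so (B1)–(B3) hold. However, each agent's Q-function is affine in $\mathbf s$ with a positive coefficient on every coordinate.

## Appendix C. Proofs

### C.1 Proof of Lemma 1

In case (b), let $\Omega_s$ be the whole space. In case (a), let
$$\Omega_s=\{\Delta_{i,s'}(m)\le(NT)^2\rho^{m/2}\text{ for all }i,\ s'\le s,\ m\ge1\}.$$
Markov's inequality and a union bound give $\Pr(\Omega_T^c)\le C/(NT)$.

In both cases, $\Delta_{i,s}(m)\le M\rho^{m/4}$ on $\Omega_s$ when $m\ge C\ell$. Replacing the conditional law by the stationary law therefore changes the left sides of (5) and (6) by at most $Ce^{-cm}\|g\|_\infty^2$. This proves (5).

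It remains to bound the stationary variance of $\mathbb P_Jg$ for a fixed $g$. In case (b) we use the inequality $|\operatorname{Cov}(Y,Y')|\le2(\varphi\,\mathbb EY^2\,\mathbb EY'^2)^{1/2}$, where $\varphi$ is the uniform mixing coefficient between $Y$ and $Y'$ (Ibragimov, 1962). Applied coordinatewise, it bounds the trace of the lag-$l$ covariance by $C\rho^{l/2}\mathbb P|g|^2$.

In case (a), that trace is at most $\mathbb P|g|^2$ for $l\le C\log(NT)$. For larger $l$ it is at most $C\rho^l\|g\|_\infty^2\le C(NT)^{-4}\|g\|_\infty^2$. Summing over lags proves (6). ∎

### C.2 Proof of Lemma 2

**Step 1: one block.** By (A4), $|\psi|\le3\sqrt{Md}$, $\mathbb P(v^\top\psi)^2\le9M|v|^2$ and $\mathbb P(v^\top z)^2\le M|v|^2$. Hence, for scalar $f$,
$$|\mathbb P(\psi f)|\le3(M\,\mathbb Pf^2)^{1/2}.\tag{8}$$
In particular, $\|G\|\le3M$ and $\|\mathrm{Id}-\lambda GG^\top\|\le1-\lambda/M^2$.

For $g=\psi z^\top v$ or $g=z\psi^\top v$, we have $\mathbb P|g|^2\le Cd|v|^2$ and $\|g\|_\infty\le Cd|v|$. By (3), $d\ell\ll\min_kn_k$. With $m=|J|=n_k$, the right side of (6) is thus at most
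$$C\{d\ell/n_k+d^2e^{-cn_k}+d^2(NT)^{-4}\}|v|^2\le C\vartheta_k^2|v|^2,\qquad\vartheta_k^2=d\ell/n_k,$$
where we used $d\le n_k\le T$. Note that $\max_k\vartheta_k\to0$.

**Step 2: contraction.** Let $s_k'=s_k+2n_k$, and let $\widehat G_k$ be the average of $\psi_tz_t^\top$ over $J_k$. The vector $u_k$ is $\mathcal F_{s_k}$-measurable, and $a_k$ is $\mathcal F_{s_k'}$-measurable. Step 1 gives, in turn,
$$\|(\widehat G_k'-G)^\top u_k\|_{[s_k]}\le C\vartheta_k\|u_k\|_{[s_k]},\qquad\|a_k\|_{[s_k']}\le C\|u_k\|_{[s_k]},$$
$$\|(\widehat G_k-G)a_k\|_{[s_k']}\le C\vartheta_k\|u_k\|_{[s_k]}.$$
The update can be written as
$$u_{k+1}=(\mathrm{Id}-\lambda GG^\top)u_k-\lambda G(\widehat G_k'-G)^\top u_k-(\widehat G_k-G)a_k.$$
It follows that $\|u_{k+1}\|_{[s_{k+1}]}\le(1-\lambda/M^2+C\vartheta_k)\|u_k\|_{[s_k]}\le\gamma\|u_k\|_{[s_k]}$. This proves the first claim.

**Step 3: the weights.** By (5) and $n_k\ge h/(12k^2)$,
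$$\sum_{t\in J_k}\|w_t\|_{[t]}^2\le C\|a_k\|_{[s_k']}^2/n_k\le Ck^2\gamma^{2k}U^2/h.$$
Summing over $k$ proves the second claim. Finally,
$$G\sum_ka_k-u_1=-u_{K+1}-\sum_k(\widehat G_k-G)a_k.$$
The third claim follows from $\gamma^K\le(NT)^{-1}$ and $\sum_k\vartheta_k\gamma^k\le C\sqrt{d\ell/h}$. ∎

### C.3 Proof of Theorem 1

Let $\theta_i$ attain the minimum defining $\delta_i$, and put $f_i=\tilde q_i-q_i-\phi_i^\top\theta_i$. By (A4) and (8),
$$|\theta_i|\le M|G_i\theta_i|\le C\{\mathbb P(\phi_i^\top\theta_i)^2\}^{1/2}\le C.$$
Hence $\|f_i\|_\infty\le C\sqrt d$. Let $\bar\theta_i$ be $\theta_i$ with its first coordinate replaced by $\tilde V_i-V_i$. When $I_{i,t}=1$,
$$R_{i,t}-\nabla_t\tilde q_i-\tilde V_i=\varepsilon_{i,t}-\bar\theta_i^\top\psi_{i,t}-\nabla_tf_i.$$

Set $w_{i,t}=0$ for $t<2h$, and $w_{i,t}^*=W_{i,t}\mathbb I(t\in J_0)/n_0$. The weights vanish when $I_{i,t}=0$, and $u_{i,K+1}=e_1-\sum_tw_{i,t}\psi_{i,t}$. Therefore $\widehat V-\widehat V^*=\eta_1+\eta_2+\eta_3-\eta_4$, where
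$$\eta_1=\frac1N\sum_{i,t}(w_{i,t}^*-W_{i,t}/T)\varepsilon_{i,t},\qquad\eta_2=\frac1N\sum_{i,t}(w_{i,t}-w_{i,t}^*)\varepsilon_{i,t},$$
$$\eta_3=\frac1N\sum_i\bar\theta_i^\top u_{i,K+1},\qquad\eta_4=\frac1N\sum_{i,t}w_{i,t}\nabla_tf_i.$$

Take $\mathcal G=\mathcal F_h$. We apply Lemma 1 with $s=m=h$, noting that $e^{-ch}\le(NT)^{-4}$. With $\tilde W_i=I_i\tilde\mu_i$,
$$u_{i,1}=\mathbb P\{(W_i-\tilde W_i)\psi_i\}-(\mathbb P_{J_0}-\mathbb P)(\tilde W_i\psi_i).$$
So (8) and (6) give $\|u_{i,1}\|_{[h]}\le Cr_i$. By (5) and Lemma 2, respectively,
$$\sum_{t\in J_0}\|w_{i,t}-w_{i,t}^*\|_{[t]}^2\le\frac{Cr_i^2}T,\qquad\sum_{t\ge T-h}\|w_{i,t}\|_{[t]}^2\le\frac{Cr_i^2}h.\tag{9}$$

**Bound on $\eta_1$.** Stationarity and orthogonality of martingale differences give
$$\mathbb E\eta_1^2=\frac{\sigma_N^2}N\Big(\frac1{n_0}-\frac1T\Big)\le\frac{Ch}{NT^2}.$$

**Bound on $\eta_2$.** Multiply the term at time $t$ by $\mathbb I_{\Omega_t}$. This leaves $\eta_2$ unchanged on $\Omega_T$. The weights and $\Omega_t$ are $\mathcal F_t$-measurable, so the new sum is a martingale. By (A3) and (9), its second moment given $\mathcal F_h$ is at most
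$$\frac{CD}{N^2}\sum_{i,t}\|w_{i,t}-w_{i,t}^*\|_{[t]}^2\le\frac{CDr^2}{Nh}.$$

**Bound on $\eta_3$.** Since $|\bar\theta_i|$ and $r_i$ are bounded, Lemma 2 gives $\|\eta_3\|_{[T]}\le C\gamma^K\le C/(NT)$.

**Bound on $\eta_4$.** Put $\bar\delta_i=\delta_i+(NT)^{-1}$ and write
$$\sum_tw_{i,t}\nabla_tf_i=\mathbb P_{J_0}(W_i\nabla f_i)+\sum_t(w_{i,t}-w_{i,t}^*)\nabla_tf_i.$$
By (A1), $\mathbb P(W_i\nabla f_i)=0$. Thus (6) bounds the squared $\|\cdot\|_{[h]}$ norm of the first term by
$$C\ell\delta_i^2/T+Cd(NT)^{-4}\le Cr_i^2\bar\delta_i^2.$$
For the second term, (5) gives $\|\nabla_tf_i\|_{[h]}\le C\bar\delta_i$ for $t\ge2h$. Applying Cauchy–Schwarz to each range in (9) gives $\sum_t\|w_{i,t}-w_{i,t}^*\|_{[t]}\le Cr_i$. Consequently,
$$\mathbb E(|\eta_4|\mathbb I_{\Omega_T}\mid\mathcal F_h)\le\frac CN\sum_ir_i\bar\delta_i\le Cr\delta+\frac C{NT}.$$

The theorem follows from these four bounds, Markov's inequality and $\Pr(\Omega_T)\to1$. ∎

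### C.4 Proof of Corollary 1

The stated $h$ and $K$ satisfy (3), because $Kd\ell/h\le C\tau^{1/3}$. Let $a_i^\circ$ minimize $\mathbb P(W_i-z_i^\top a)^2$, with minimum $\kappa_i^2$. By (8), $|e_1-G_ia_i^\circ|\le C\kappa_i$.

Lemma 2 with trivial $\mathcal G$, together with $\|G_i^{-1}\|\le M$, gives
$$\Big\|\sum_ka_{i,k}-a_i^\circ\Big\|_{[T]}\le C\big(\kappa_i+\sqrt{d\ell/h}\big).$$
Truncation cannot increase the error of $\tilde\mu_i$. Hence $r^2=O_p(\kappa^2+d\ell/h)=O_p(\tau^{2/3}/D)$, and Theorem 1 applies. ∎

### C.5 Proof of Theorem 2

Corollary 1, with $\ell=1$ and $\kappa=\delta=0$, shows that statement 1 implies statement 2. If statement 1 fails, there are $C_0\ge1$ and a subsequence along which one of the following holds:

- (I) $T\le C_0d\log(NT)$;
- (II) $T\le C_0dD$ and $T/d\to\infty$.

The oracle's error is uniformly $O_p\{(NT)^{-1/2}\}$, so in case (I) it suffices to prove (7). In both constructions the mean-field functions are constant and $\pi$ always chooses action 1. The features are the orthonormal bases of Appendix B.

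**Case (I), Step 1: the systems.** The classes increase with $d$, so we may replace $d$ by $\min(d,T)$. Agents are independent, have states in $\{1,\dots,d\}$ and receive fair-coin actions. In state $x$, agent $i$ stays with probability $b_{i,x}$ under action 1, and with probability $1-b_{i,x}$ under action 0. Otherwise its state is redrawn uniformly.

Let $d_1=\lfloor d/2\rfloor$ and fix a small $\epsilon>0$. The reward is $\mathbb I(x\le d_1)$. We take $b_{i,x}\in[\epsilon,1-\epsilon]$ for $x\le d_1$, and $b_{i,x}=1-\epsilon$ otherwise.

Whatever the parameters, the observed state is redrawn with probability $1/2$ at each step. Started from the uniform law, it satisfies (A2)(b). Under $\pi$, the invariant law $\nu_\pi$ is proportional to $1/(1-b_{i,x})$, so $\epsilon/d\le\nu_\pi\le1/(\epsilon d)$. Condition (A1) holds with
$$\mu_i(x)=2d\,\nu_\pi(x),\qquad q_i(x)=\frac{\mathbb I(x\le d_1)-V_i}{1-b_{i,x}}.$$
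The target kernel dominates $\epsilon^2\nu_\pi$, so it contracts centered functions by $1-\epsilon^2$. Appendix B gives (A4), and independence gives (A3) with $D=1$. All these constants depend only on $\epsilon$.

**Step 2: two indistinguishable priors.** Let $n=\lceil(2C_0+2)\log(NT)/\log(3/2)\rceil$. Under the prior $\Pi_\pm$, the free parameters are independent copies of
$$b=\tfrac12+(\tfrac12-\epsilon)\cos\Theta,$$
where $\Theta$ has density $(1\pm\cos n\theta)/(2\pi)$ on $[0,2\pi)$. The two laws of $b$ have the same moments of order less than $n$.

Let $v_{i,x}$ count the visits of agent $i$ to $x$ before time $T$. The probability of a data set is a polynomial of degree at most $v_{i,x}$ in $b_{i,x}$. The two mixtures therefore agree on every data set with $\max v_{i,x}<n$.

A trajectory consists of at most $T$ runs between redraws, with independent uniform labels and geometric lengths. A run length $\Lambda$ satisfies $\mathbb E(3/2)^\Lambda=3$. Hence $\mathbb E(3/2)^{v_{i,x}}\le(1+2/d)^T$, and
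$$\Pr(\max v_{i,x}\ge n)\le Nd\,e^{2T/d}(2/3)^n\le(NT)^{-1}.$$
The mixtures are thus within $(NT)^{-1}$ in total variation.

**Step 3: separation of the values.** Fix all parameters of agent $i$ except one free parameter $b=b_{i,x}$. Put $B_0=(d-d_1)/\epsilon$ and $B=\sum_{x'\ne x}(1-b_{i,x'})^{-1}$. Then $d/(2\epsilon)\le B_0\le B\le d/\epsilon$, and
$$V_i=1-\frac{B_0}{B+(1-b)^{-1}}=1-\frac{B_0}B+\frac{B_0}{B^2(1/2-\epsilon)}\cdot\frac1{y-\cos\Theta},\qquad y=\frac{1/2+1/B}{1/2-\epsilon}.$$
Here $1<y\le y_\epsilon=(1+2\epsilon)/(1-2\epsilon)$. The Fourier expansion of the Poisson kernel gives
$$\frac1{2\pi}\int_0^{2\pi}\frac{\cos n\theta}{y-\cos\theta}\,d\theta=\frac{(y-\sqrt{y^2-1})^n}{\sqrt{y^2-1}},$$
which decreases in $y$. Switching the law of this parameter from $\Pi_-$ to $\Pi_+$ therefore raises $\mathbb EV_i$ by at least $c_\epsilon d^{-1}\lambda_\epsilon^n$, where $c_\epsilon>0$ and $\lambda_\epsilon=y_\epsilon-(y_\epsilon^2-1)^{1/2}$.

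Switch the $d_1\ge d/3$ free parameters of each agent in turn. The two prior means of $V$ then differ by at least $c_\epsilon\lambda_\epsilon^n/3$. Now $n$ does not depend on $\epsilon$, and $\lambda_\epsilon\to1$ as $\epsilon\to0$. We can therefore fix $\epsilon$ so that this gap is at least a constant times $(NT)^{-\xi/2}$.

Changing one parameter changes $V$ by at most $1/(N\epsilon B_0)\le2/(Nd)$. By the Efron–Stein inequality, each prior variance of $V$ is at most $4/(Nd)\le4C_0\log(NT)/(NT)$. This is negligible compared with the squared gap.

Test between the priors by comparing $\check V$ with the midpoint of the two means. By Step 2, the two error probabilities sum to at least $1-o(1)$. Outside an event of vanishing probability, an error forces $|\check V-V|\ge(NT)^{-\xi}$. This proves (7).

**Case (II), Step 1: the systems.** Let
$$k=\Big\lfloor\frac T{2C_0d}\Big\rfloor,\qquad m=\Big\lfloor\frac N{2k}\Big\rfloor,\qquad d_1=\lfloor d/2\rfloor,\qquad\epsilon=(NT)^{-1/4}.$$
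Then $2k\le D$, $k\epsilon^2\le1$, $mk/N\in[1/4,1/2]$ and $T/(kd_1)=O(1)$.

Form $m$ independent groups, each with its own signs $\varsigma_1,\dots,\varsigma_{d_1}$. Independently in every period, a group draws $x$ uniformly from $\{1,\dots,d_1\}$. Given $x$, it draws independent signs $U$ and $Y$, each with mean $\epsilon\varsigma_x$. A group contains $k$ agents of each of two types:

- type 1 has state $x$, action $(1+U)/2$ and reward $Y+\zeta_{i,t}$;
- type 2 has state $(x,U)$, action 1 and reward $-(1+U)Y+\zeta_{i,t}$.

The $\zeta_{i,t}$ are independent fair signs. Any remaining agents have a single state, action 1 and reward $\zeta_{i,t}$. The *null system* is obtained by replacing $\epsilon$ with 0.

States are independent over time, so $q_i$ is the conditional mean reward. The weights are $W=(1+U)/(1+\epsilon\varsigma_x)$ for type 1 and $W=1$ otherwise. The residual covariance matrix is block diagonal with blocks of size at most $D$. With Appendix B, all conditions hold for a fixed $M$, apart from the bound on $\sigma_N$, which we check next.

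**Step 2: comparison of the oracles.** The values of the two types sum to $-\epsilon^2$. Thus $\sqrt{NT}\,V=-mk/N\le-1/4$ for every choice of signs.

The null oracle is the statistic $\widehat V_0=(NT)^{-1}\sum_{i,t}W_{i,t}^0R_{i,t}$, where $W^0=1+U$ for type 1 and $W^0=1$ otherwise. The terms containing $Y$ cancel, so $\widehat V_0=(NT)^{-1}\sum_{i,t}W_{i,t}^0\zeta_{i,t}$ in all our systems.

In a non-null system, $q_i$, $V_i$ and $W-W^0$ are $O(\epsilon)$. Hence $NT(\widehat V^*-V-\widehat V_0)$ is a sum of $mT$ centered, uncorrelated terms, one per group and period, each of size $O(k\epsilon)$. Its variance is $O(mTk^2\epsilon^2)=O(NT)$. This shows that $\sigma_N$ is bounded.

It also shows that $\sqrt{NT}(\widehat V^*-\widehat V_0)$ has mean at most $-1/4$ and a bounded second moment. By the Paley–Zygmund inequality,
$$\Pr(\sqrt{NT}\,|\widehat V^*-\widehat V_0|\ge1/8)\ge c.\tag{10}$$

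**Step 3: contiguity.** Draw all the signs $\varsigma_x$ independently and uniformly, and reveal $(x,U,Y)$ for all $T+1$ periods. For one group and period, the likelihood ratio against the null is $(1+\epsilon\varsigma_xU)(1+\epsilon\varsigma_xY)$. With $\bar\varsigma$ an average of $d_1$ independent fair signs, the mixture likelihood ratio has null second moment
$$\{\mathbb E(1+2\epsilon^2\bar\varsigma+\epsilon^4)^{T+1}\}^m\le\exp\{m(T+1)\epsilon^4+2m(T+1)^2\epsilon^4/d_1\}=O(1).$$

Suppose $\check V$ had the oracle property uniformly. Then $\sqrt{NT}(\check V-\widehat V_0)\to0$ in probability under the null. By Cauchy–Schwarz, the same holds under the mixture. But $\sqrt{NT}(\check V-\widehat V^*)\to0$ under the mixture too, which contradicts (10). ∎

### C.6 Proof of Theorem 3

**Step 1: independent lists.** We have $\log(NT)\ll L\ll T$. Consider the number of times that $Z_{i,t}=z$ in an interval of length $n$. By (B2), its mean is $np_i(z)+O(1)$, and its Doob martingale has bounded increments. Azuma's inequality and a union bound give, with probability tending to one and for all $(i,z)$:

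- $|\hat p_i(z)-p_i(z)|\le C\tau_0^{1/4}$;
- there are at least $T\{p_i(z)-C\tau_0^{1/2}\}$ visits in $[L,T)$.

On this event every list is filled, and $n_{i,z}=\{1+o(1)\}Tp_i(z)$ uniformly.

By (B1), the process after time $L$ can be constructed as follows (cf. Billingsley, 1961). For each $(i,z)$, draw an i.i.d. sequence $(Y_{i,z,k})_{k\ge1}$ from $P_i(\cdot\mid z)$, independently of the other sequences and of $\mathcal F_L$. Whenever $Z_{i,t}=z$, use its next unused entry.

It suffices to study the statistic computed from the first $n_{i,z}$ entries of these sequences, since it equals $\widehat V^{\rm U}$ with probability tending to one. We condition on $\mathcal F_L$ and assume the first bullet holds. The statistic is then a generalized U-statistic with fixed sample sizes. Its kernel $H$ has exactly the law of the average reward along a trajectory generated by $\pi$.

**Step 2: moments of the kernel.** By (B3), changing one coordinate of the initial state changes the expected total reward at time $j$ by at most $M^2\rho^j$. Moreover, the law of $\mathbf S_l$ is within $NM\rho^l$ of $p_\pi$ in total variation. Hence
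$$|\mathbb EH-V|\le CN\rho^L=o\{(NT)^{-1/2}\}.$$

Write $\Gamma_i=\sum_{j\ge0}\Gamma_{i,j}$, where $\Gamma_{i,j}$ is the effect on the total reward at time $j$. Conditional independence and the preceding bound give $|\Gamma_{i,j}|\le C\rho^j$. Thus $g_i$ and $\sigma_e$ are bounded.

Reveal the $2NL$ simulated outcomes one at a time, in time order. For the same reason, the Doob martingale of $NLH$ has bounded increments. Therefore $\operatorname{Var}H\le C/(NL)$.

**Step 3: higher-order terms.** Symmetrize $H$ within each list, which does not increase its variance, and apply the Hoeffding decomposition (Hoeffding, 1948). Consider the component of order $k_{i,z}$ in list $(i,z)$. Its variance in the U-statistic equals its variance in the symmetrized kernel multiplied by
$$\prod_{i,z}\binom{2L}{k_{i,z}}\Big/\binom{n_{i,z}}{k_{i,z}}\le(CL/T)^{\sum k_{i,z}}.$$
The components of total order at least two therefore have combined variance at most
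$$(CL/T)^2\operatorname{Var}H\le\frac{CL}{NT^2}=o\{(NT)^{-1}\}.$$

**Step 4: the linear term.** The first-order component is $\sum_{i,z}n_{i,z}^{-1}\sum_{k\le n_{i,z}}\tilde g_i(z,Y_{i,z,k})$. Here $\tilde g_i(z,y)$ is the sum, over $l<2L$, of the change in $\mathbb EH$ caused by fixing entry $l$ of sample $(i,z)$ at $y$. That entry is used only if $X_i(\mathbf S_l)=z$, and it is independent of $\mathbf S_l$. Thus
$$N\tilde g_i(z,y)=\frac1L\sum_{j\ge0}\ \sum_{l\ge0:\,L\le l+j<2L}\mathbb E^\pi\big[\mathbb I\{X_i(\mathbf S_l)=z\}\Gamma_{i,j}(\mathbf S_l,y)\big].$$
For each $j$, the range of $l$ differs from $[L,2L)$ in at most $2j$ points. Step 2 then gives $N\tilde g_i=g_i+O(L^{-1}+N\rho^L)$, uniformly.

Both functions are centered under $P_i(\cdot\mid z)$, so independence yields
$$\widehat V^{\rm U}-V=\frac1N\sum_{i,z}\frac1{n_{i,z}}\sum_{k\le n_{i,z}}g_i(z,Y_{i,z,k})+o_p\{(NT)^{-1/2}\}.$$
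The summands are independent, centered and bounded by $C/(NT)$. Their variances sum to $\{1+o(1)\}\sigma_e^2/(NT)$. Chebyshev's inequality gives the rate, and Lindeberg's theorem gives normality.

Averaging $H$ over $B$ independent random selections, in place of all selections, adds variance at most $C/(NLB)$. So $B\gg T/L$ simulations suffice for the same conclusions.

**Step 5: the information bound and sharpness.** Perturb $P_i(dy\mid z)$ to $\{1+\epsilon f_i(z,y)\}P_i(dy\mid z)$. We may take $f_i=0$ outside $\mathcal X_i$, since those kernels do not affect $V$. The Bellman equation gives
$$N(V_\epsilon-V)=\sum_{\mathbf s}p_{\pi,\epsilon}(\mathbf s)\,(\mathbb E_\epsilon^\pi-\mathbb E^\pi)(F\mid\mathbf S_0=\mathbf s).$$
The chain is finite with a unique invariant law, so $p_{\pi,\epsilon}\to p_\pi$ as $\epsilon\to0$. The derivative of $V_\epsilon$ at zero is therefore $N^{-1}\sum_{i,z}\int g_if_i\,dP_i(\cdot\mid z)$.

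By (B1) and (B2), the Fisher information is $\{1+O(1/T)\}T\sum_{i,z}p_i(z)\int f_i^2\,dP_i(\cdot\mid z)$. By Cauchy–Schwarz, the supremum of the squared derivative divided by the information is $\{1+o(1)\}\sigma_e^2/(NT)$. The choice $f_i=g_i/p_i$ attains this value.

Finally, the systems in Case (I) of Section C.5 with $d=2$ satisfy (B1)–(B3). Indeed, $p_i(z)=1/4$, and two copies of one agent can be coupled under $\pi$ to meet with probability at least $\epsilon$ per step. If $\log N\ge cT$, then $T\le C_0d\log(NT)$ for some $C_0$, and (7) applies. ∎
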